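# Stable Erasure Must Be Symmetric: A Converse for Delta-Rule Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta-rule linear attention edits a fixed-size state by reading along one vector and erasing along another. Gated DeltaNet-2 (GDN-2) lets the two vectors differ, and its state can explode. KDA+ restores stability by making them equal. We prove that symmetry is also necessary. Consider a finite vocabulary whose keys are well spread in $\mathbb R^d$; in high dimension, $O(d)$ random keys suffice. However the reading vectors are computed, stability forces most of them to be close, on slowly decaying channels, to those of a symmetric rule in one fixed metric. Quantitatively, asymmetry $\delta$ forces either worst-case state growth or forgetting at rate $\Omega(\delta^2/d)$ per token. For GDN-2 with random keys, every stable erase gate nearly factors on slow channels into a token scalar and a fixed channel weight. For random gates, we show that the growth rate is $\delta^2/d$ up to logarithmic factors, so the lower bound is essentially tight.

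## 1 Introduction

> *"Happy families are all alike."* — Leo Tolstoy

Linear attention stores a long context in a matrix of fixed size, so its quality depends on how that matrix is edited. DeltaNet (Schlag et al., 2021), Gated DeltaNet (Yang et al., 2025) and Kimi Delta Attention (Kimi Team, 2025) read and erase along the same key. GDN-2 (Hatamizadeh et al., 2026) separates the two directions with an input-dependent channel-wise gate and obtains better retrieval.

Zhang et al. (2026) found that this separation can make long-context training fail. They showed that an asymmetric erase operator expands some direction, and constructed two tokens whose alternation gives exponential growth. Their remedy, KDA+, returns to symmetric erasure. Other remedies modify the gates until every step is non-expansive in the Euclidean norm.

These results leave the main design question open. *Can a model keep asymmetric erasure, long memory and stability together?* Expansion in one step does not settle it, because long products may still be bounded. Training could in principle find gates that are stable in a norm of any shape, and only the finitely many tokens of the vocabulary would have to respect that norm.

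We show that **once a well-spread vocabulary is a large multiple of the key dimension, every stable long-memory delta rule is nearly symmetric in a fixed metric**. The metric is a Gaussian average of the Hessian of the unknown norm. In this sense, stable families are all alike.

Our contributions are the following:

- *A converse to symmetric erasure.* Under deterministic conditions on the keys, asymmetry $\delta$ forces growth or forgetting at rate $\Omega(\delta^2/d)$. The reading vectors may be chosen with full knowledge of the keys (Theorem 3.2).
- *The stable gates of GDN-2.* With $O(d)$ random keys, stability forces the erase gate to be nearly rank one on any set of three or more slow channels. The other channels may decay arbitrarily fast (Theorem 4.1).
- *A matching upper bound.* Random gates have growth rate $\delta^2/d$ up to logarithmic factors. This is smaller than the one-step estimate by a factor of almost $d$ (Theorem 4.2).

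## 2 Preliminary

We study one head with key dimension $d$ and tokens $n=1,\dots,N$. The symbols $\mathbb E_n$ and $\mathbb P_n$ refer to a uniformly chosen token. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $V$ is $\Pi_V$. For a set $J$ of channels, $\Pi_J$ projects onto the coordinate subspace $\mathbb R^J$.

### 2.1 Delta Rules with Asymmetric Erasure

Token $n$ has a unit *key* $k_n$, a *read* $a_n$ with $|a_n|\le2$, a value $v_n$, and a diagonal decay matrix $D_n$ with entries in $[0,1]$. It updates the state by

$$
S\ \mapsto\ M_nS+k_nv_n^\top,\qquad M_n=(I-k_na_n^\top)D_n .
$$

GDN-2 uses $a_n=b_n\odot k_n$, with an erase gate $b_n\in[0,1]^d$, or $b_n\in[0,2]^d$ in its negative-eigenvalue variant. The *forgetting rate* of a channel set $J$ is

$$
\gamma_J=\max_n\max_{i\in J}\bigl(1-(D_n)_{ii}\bigr).
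$$

### 2.2 Growth Rate and Symmetric Rules

For a token sequence $w=(n_1,\dots,n_T)$, let $\Phi_w=M_{n_T}\cdots M_{n_1}$. The *growth rate* is the logarithm of the joint spectral radius,

$$
\lambda=\lim_{T\to\infty}\frac1T\log\max_{|w|=T}\|\Phi_w\|,\qquad \lambda_+=\max(\lambda,0).
$$

We call the rule *stable* if $\lambda\le0$. Otherwise the state itself explodes, provided the keys span $\mathbb R^d$ and the values are nonzero. Indeed, the states reached from zero by $(n,w)$ and by $w$ differ by $\Phi_wk_nv_n^\top$. For suitable $n$ and $w$ of length $T$, this has norm $\Omega(e^{\lambda T})$.

A rule is *symmetric in the metric* $G\succ0$ if $a_n=\beta_nGk_n$ with $\beta_n\ge0$. Then

$$
G^{1/2}(I-k_na_n^\top)G^{-1/2}=I-u_nu_n^\top,\qquad u_n=\sqrt{\beta_n}\,G^{1/2}k_n. \tag{1}
$$

Since $|u_n|^2=\langle a_n,k_n\rangle\le2$, such a rule is stable whenever the decays are scalar or $G$ is diagonal. Its individual steps can nevertheless expand the Euclidean norm. A converse must therefore allow a change of metric.

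## 3 Understanding What Stability Requires

### 3.1 A Sign Condition

Slow growth implies that, at every state, the signs of the reads are nearly predicted by a linear function of the keys. The norm used to show this is due to Rota and Strang (1960).

**Lemma 3.1 (Sign condition).** *Let $r\ge1$ and $r>e^\lambda$. There is a norm $f$ on $\mathbb R^d$ such that, for every $z$, every subgradient $\phi$ of $f$ at $z$, and every token $n$,*

$$
\langle\phi,k_n\rangle\langle a_n,z\rangle\ \ge\ -|\phi|\bigl((r-1)|z|+3|(I-D_n)z|\bigr).
$$

*Proof.* Put $f(z)=\sup_w r^{-|w|}|\Phi_wz|$, including the empty sequence. This is a finite norm with $f(M_nz)\le rf(z)$. A subgradient satisfies $\langle\phi,z\rangle=f(z)$ and $|\langle\phi,\cdot\rangle|\le f$. Hence

$$
\langle\phi,M_nz-z\rangle\le(r-1)f(z)\le(r-1)|\phi||z|.
$$

The vector $M_nz-z$ differs from $-k_n\langle a_n,z\rangle$ by at most $3|(I-D_n)z|$. ∎

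Our lower bounds use the recurrence only through this lemma. They therefore also hold for the transitions $D_n-k_na_n^\top$ of RWKV-7 (Peng et al., 2025).

### 3.2 The Converse Theorem

Let $L\ge1$ and $0<\chi<1$. We call the keys *$(L,\chi)$-spread* if the following hold for every unit vector $u$.

- **(K1) No dominant direction:** $\mathbb E_n\langle k_n,u\rangle^2\le L/d$.
- **(K2) No heavy slab:** $\mathbb P_n\bigl(|\langle k_n,u\rangle|\le t/\sqrt d\bigr)\le Lt$ for all $t\ge\chi$.
- **(K3) Few near-duplicates:** for each $n$, at most $\chi N/d$ tokens $l$, including $n$ itself, have $|\langle k_n,k_l\rangle|>\chi$.

Independent uniform keys are spread with high probability, with an absolute $L$ and $\chi=O\bigl(\sqrt{d/N}+\sqrt{\log N/d}\bigr)$. See Appendix B.1.

**Theorem 3.2 (Stable erasure is nearly symmetric).** *For every $L\ge1$ and $\alpha\in(0,1)$ there is a constant $C$ with the following property. Suppose the keys are $(L,\chi)$-spread. Let $J$ be a channel set with $\langle\Pi_Ja_n,k_n\rangle\ge1/L$ for all $n$.*

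*Then there are a matrix $G\succ0$, scalars $\beta_n$, and a subspace $V\subseteq\mathbb R^J$ with $\dim V\ge|J|-\alpha d$, such that*

$$
\bigl|\Pi_V(a_n-\beta_nGk_n)\bigr|\ \le\ C\Bigl(\sqrt{d(\lambda_++\gamma_J)}+\chi^{1/7}\Bigr) \tag{2}
$$

*for all but at most $\alpha N$ tokens. If $J$ contains every channel and the reads also satisfy (K1), one can take $V=\mathbb R^d$.*

The proof is given in Appendix A. The condition on $J$ says that these channels carry a fixed amount of the erase strength. Nothing is assumed about the decay outside $J$. Since removing tokens cannot increase $\lambda$, the theorem also applies to any spread part of a larger vocabulary.

Define the *asymmetry* $\delta$ as the infimum, over all such $G$, $\beta_n$, $V$ and sets of at most $\alpha N$ discarded tokens, of the largest remaining left side of (2). Rearranging gives the following trade-off.

**Corollary 3.3 (Growth or forgetting).** *Under the hypotheses of Theorem 3.2, if $\delta\ge2C\chi^{1/7}$, then*

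$$
\lambda_++\gamma_J\ \ge\ \frac{\delta^2}{4C^2d}.
$$

In particular, if such a head is stable and its decay is a constant scalar, its memory horizon $1/\gamma_J$ is $O(d/\delta^2)$ tokens.

The idea of the proof is easiest to see when $f$ is smooth and the right side in Lemma 3.1 is zero. The derivative of $f$ along $k_n$ then has the sign of $\langle a_n,z\rangle$, so it vanishes on the hyperplane $a_n^\perp$. On that hyperplane, $\nabla^2f(z)k_n$ is parallel to $a_n$. Each token constrains a different hyperplane, but for most tokens a Gaussian average near that hyperplane is close to the average over the whole space. The single matrix $G=\mathbb E\nabla^2f$ therefore serves most tokens at once.

### 3.3 Why the Vocabulary Matters

Two examples without decay show that assumptions on the keys are needed.

*Small vocabularies.* Let $N\le d$ be even, and let the key matrix have singular values close to one. This holds for $cd$ random keys when $c$ is small. Let $k_n^*$ be the dual basis in their span. Pair the tokens, and set $a_1=k_1^*+k_2^*/2$ and $a_2=k_2^*-k_1^*/2$ within each pair.

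Each erasure fixes the orthogonal complement of the keys and does not increase the largest absolute coefficient in the key basis. The rule is therefore stable. However, $\langle a_1,k_2\rangle=1/2$ and $\langle a_2,k_1\rangle=-1/2$. For every $G\succ0$, one token of each pair has $|a_n-\beta_nGk_n|\ge1/2$. Thus a vocabulary of order $d$ is necessary.

*Structured keys.* For each $i\ne j$, take the key $(e_i-e_j)/\sqrt2$ and the gate $e_i$. Erasure moves half of coordinate $i$ to coordinate $j$, which does not increase the $\ell_1$ norm. Yet the tokens $(i,j)$ and $(j,i)$ have parallel keys and orthogonal reads. Thus vocabulary size alone is not enough.

## 4 Consequences for GDN-2

### 4.1 Stable Gates on Slow Channels

Trained GDN-2 heads contain both slow and fast channels (Urumbekov, 2026). The coordinate structure of the gate allows a direct conclusion even when only three channels are slow.

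**Theorem 4.1 (Stable gates are nearly rank one).** *For every $L\ge1$ and $\delta>0$ there are $C,c>0$ with the following property. Let $d\ge3$, and draw $N\ge Cd$ independent uniform keys. With probability at least $1-e^{-d}$, the following holds simultaneously for all gates $b_n\in[0,2]^d$, all decays, and all channel sets $J$ with $|J|\ge3$.*

*If $b_{n,i}\ge1/L$ for all $n$ and $i\in J$, and $\lambda_++\gamma_J\le c/d$, then there are positive $\beta_n$ and $g_i$ with*

$$
\mathbb E_n|b_{n,i}-\beta_ng_i|\le\delta\qquad\text{for every }i\in J.
$$

Appendix B.2 contains the proof. If $b_n=\beta_ng$ on all channels, Eq. (1) with $G=\operatorname{Diag}(g)$ gives $u_n=\sqrt{b_n}\odot k_n$. This is exactly the erase vector of KDA+. Up to a fixed rescaling of channels, a stable GDN-2 head therefore uses approximately the KDA+ erasure on its slow channels.

### 4.2 The Growth Rate of Random Gates

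The rate in Corollary 3.3 is optimal in both $\delta$ and $d$, up to logarithms.

**Theorem 4.2 (Matching bounds).** *There are absolute constants $C,c>0$ with the following property. Let $0<\delta\le1/2$, and suppose $d/N+\log^3N/d\le c\,\delta^{14}$. Draw independent uniform keys. Set $D_n=I$ and $b_{n,i}=(1+\delta s_{n,i})/2$, where the $s_{n,i}$ are uniform signs, independent of each other and of the keys. With probability at least $1-C/N$,*

$$
c\,\frac{\delta^2}{d}\ \le\ \lambda\ \le\ C\,\frac{\delta^2\log^3N}{d}.
$$

The proof is given in Appendix C. In this model each erase operator has norm $1+\Theta(\delta^2)$, by the one-step formula of Zhang et al. (2026). Clipping the decay to make each step non-expansive therefore forgets at rate $\Theta(\delta^2)$. The theorem shows that scalar forgetting at rate $C\delta^2\log^3N/d$ already gives stability, and that no scalar rate below $c\delta^2/d$ does.

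## 5 Related Work

### 5.1 Stability of Delta-Rule Models

Zhang et al. (2026) prove that some GDN-2 sequences explode and that symmetric erasure is sufficient for stability. Peng et al. (2025) bound products of RWKV-7 transitions when the channel gate is constant in time, using the diagonal case of Eq. (1). Wang (2026) and Urumbekov (2026), the latter building on work of Su, give exact tests for one-step Euclidean non-expansiveness. Urumbekov also observes that enforcing this test flattens the gate on slow channels. Our results concern arbitrarily long products and every possible norm. They apply to all assignments of reads, including ones selected by training.

### 5.2 Ellipsoid Characterizations and Matrix Products

The closest mathematical precedent is the Blaschke–Kakutani theorem (Kakutani, 1939). In its dual form, it says that a norm in dimension at least three is Euclidean if every direction is the kernel of a norm-one projection. Gruber (1997) proved a stability version of Blaschke's characterization. Ivanov, Mamaev and Nordskova (2023) proved a local version for open families of subspaces. These results assume a continuum of projections. Theorem 3.2 uses as few as $O(d)$ operators and has dimension-free constants. Its conclusion concerns the operators rather than the shape of the norm.

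For general matrix families, quadratic norms determine the joint spectral radius only within a factor $\sqrt d$ (Ando and Shih, 1998), which cannot detect rates of order $1/d$. The first example of Section 3.3 uses the diagonal dominance familiar from chaotic relaxation (Chazan and Miranker, 1969). Our proofs also use Gaussian integration by parts (Stein, 1981) and the classical dyadic argument of Rademacher and Menshov.

## 6 Conclusion

For a large, well-spread vocabulary, a stable delta rule with long memory must be nearly symmetric in one fixed metric. Asymmetry $\delta$ costs growth or forgetting at rate $\Omega(\delta^2/d)$, and random gates attain this rate up to logarithms.

These are worst-case statements over freely ordered tokens, and they do not predict failure on a given text distribution. We have not tested the spread conditions on trained keys, and our constants are too large to give numerical thresholds at $d=128$.

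# Appendix

We use five standard facts.

- **(T1)** If $x$ is standard Gaussian and $\psi$ is $\ell$-Lipschitz, then $\mathbb Ee^{t(\psi(x)-\mathbb E\psi(x))}\le e^{t^2\ell^2/2}$ (Boucheron et al., 2013, Ch. 5).
- **(T2)** Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\Gamma$. If $h\in L^2$ is orthogonal to all affine functions, then $|\mathbb Eh(Z)h(Z')|\le\|\Gamma\|^2\,\mathbb Eh(Z)^2$. This holds because conditional expectation acts on the $j$-th Wiener chaos as the $j$-th symmetric tensor power of $\Gamma$ (Janson, 1997, Ch. 4).
- **(T3)** For $N\ge d$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-2d}$, the empirical and true probabilities of all halfspaces differ by $O(\sqrt{d/N})$ (Vershynin, 2018, Ch. 8, with the bounded differences inequality).
- **(T4)** Let $Z\in\mathbb R^{p\times s}$ have independent, centered, isotropic rows of bounded sub-Gaussian norm. If $s+t\le5p$, then $\|Z^\top Z/p-I\|=O(\sqrt{(s+t)/p})$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Sec. 4.6).
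- **(T5)** Any $m$ real polynomials of degree at most two in $v\le m$ variables realize at most $(Cm/v)^v$ sign vectors in $\{-1,0,1\}^m$, for an absolute $C$ (Warren, 1968; Pollack and Roy, 1993).

## A Proof of Theorem 3.2

In this appendix, $C$ and $c$ denote positive constants depending only on $L$ and $\alpha$. Set

$$
\varepsilon=3d(\lambda_++\gamma_J)+4/d,\qquad \tau=\sqrt\varepsilon+\chi^{1/7}.
$$

We may assume $\chi\le1/2$, since otherwise $\beta_n=0$ satisfies (2). Conditions (K2) and (K3), with $u=k_1$ and $t=\chi\sqrt d$, give $1/2\le L\chi\sqrt d$. Thus $\tau$ is at most a constant times the bracket in (2), and

$$
\tau^7\ge\chi\ge c/\sqrt d. \tag{3}
$$

It suffices to prove (2) with right side $C\tau$. By the same trivial choice $\beta_n=0$, we may assume that $\tau$ is below any prescribed constant. Then $d$ is large, by (3). It also suffices to find $G\succeq0$, since we can afterwards add a sufficiently small multiple of $I$.

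We will use the following form of (K1). For all real numbers $c_n$,

$$
\bigl|\sqrt d\,\mathbb E_nc_nk_n\bigr|\le\sqrt L\,(\mathbb E_nc_n^2)^{1/2}. \tag{4}
$$

### A.1 Removing Dominant Read Directions

The matrix $\mathbb E_n\Pi_Ja_na_n^\top\Pi_J$ has trace at most $4$. Put $B=256L^3/\alpha$, and let $U$ be the span of its eigenvectors with eigenvalue above $B/d$. Then $\dim U\le4d/B\le\alpha d/2$. By (K1), $\mathbb E_n|\Pi_Uk_n|^2\le4L/B$. Hence the set

$$
\mathcal T=\{n:\ |\Pi_Uk_n|\le1/(4L)\}
$$

omits at most $\alpha N/4$ tokens.

Let $V_0=\mathbb R^J\cap U^\perp$ and $Q=\Pi_{V_0}+d^{-2}(I-\Pi_{V_0})$. For $n\in\mathcal T$,

$$
|Qa_n|\ge\langle\Pi_{V_0}a_n,k_n\rangle\ge\frac1L-\frac2{4L}=\frac1{2L}.
$$

The unit vectors $\hat a_n=Qa_n/|Qa_n|$ therefore satisfy

$$
\mathbb E_n\mathbf 1_{\mathcal T}\langle\hat a_n,u\rangle^2\le C|u|^2/d\qquad\text{for all }u. \tag{5}
$$

If $J$ contains all channels and the reads satisfy (K1), then $U=\{0\}$ and $Q=I$.

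### A.2 Constructing the Metric

Take $f$ from Lemma 3.1 with $r=1+2\lambda_++d^{-2}$. Let $x$ be standard Gaussian in $\mathbb R^d$, and put $\phi=\nabla f(Qx)$, which exists almost surely. Scale $f$ so that $\mathbb E|\phi|=1$. Define

$$
\hat\phi=\phi/|\phi|,\qquad \xi_n=\sqrt d\,\langle k_n,\hat\phi\rangle,\qquad g_n=\langle\hat a_n,x\rangle .
$$

Since $|(I-D_n)Qx|\le(\gamma_J+d^{-2})|x|$, Lemma 3.1 gives

$$
\xi_ng_n\ge-2L\varepsilon|x|/\sqrt d\qquad(n\in\mathcal T). \tag{6}
$$

Let $\nu$ be the probability measure with density $|\phi|$ relative to the law of $x$. The gradient of a norm is homogeneous of degree zero. Hence $\phi$ is independent of $|x|$, and $|x|$ has its usual law under $\nu$. In particular, $\mathbb Ef(Qx)\le\mathbb E|\phi||x|\le\sqrt d$.

Every fixed subgradient $\phi_0$ of $f$ thus obeys

$$
\sqrt{2/\pi}\,|Q\phi_0|=\mathbb E|\langle\phi_0,Qx\rangle|\le\sqrt d .
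$$

So the density of $\nu$ is at most $d^3$. For an $\ell$-Lipschitz $\psi$ and $t>0$, Jensen's inequality and (T1) give $t(\mathbb E_\nu\psi-\mathbb E\psi)\le3\log d+t^2\ell^2/2$. Optimizing over $t$ yields

$$
\mathbb E_\nu\psi\le\mathbb E\psi+\ell\sqrt{6\log d}. \tag{7}
$$

The function $z\mapsto\mathbb Ef(z+Qx)$ is smooth and convex. Let $G\succeq0$ be its Hessian at zero. Gaussian integration by parts gives

$$
F:=QG=\mathbb E[x\phi^\top],\qquad\text{so}\qquad \mathbb E_\nu[\xi_nx]=\sqrt d\,Fk_n. \tag{8}
$$

For any matrix $Z$, applying (7) to $|Zx|$ gives

$$
\operatorname{tr}(FZ)=\mathbb E_\nu\langle\hat\phi,Zx\rangle\le\|Z\|_F+\|Z\|\sqrt{6\log d}. \tag{9}
$$

Let $m=\lceil\tau^2d\rceil$. By (3), $m\ge24\log d$. Let $P$ project onto the orthogonal complement of the top $m$ left singular vectors of $F$.

Taking a partial isometry of rank $m$ in (9) shows that the top $m$ singular values of $F$ sum to at most $2\sqrt m$. Hence $\|PF\|\le2/\sqrt m$. Taking $Z=(PF)^\top$ then gives $\|PF\|_F^2\le\|PF\|_F+1$. Thus

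$$
\|PF\|\le\frac2{\tau\sqrt d},\qquad\|PF\|_F\le2. \tag{10}
$$

### A.3 The Metric Is Nondegenerate

Bound the indicator of $[-1/16,1/16]$ from above by a $16$-Lipschitz function with values in $[0,1]$ and support in $[-1/8,1/8]$. Its Gaussian mean is less than $1/10$. By (5) and (7),

$$
\mathbb E_\nu\,\mathbb P_n(n\in\mathcal T,\ |g_n|\le1/16)\le1/10+C\sqrt{\log d/d}\le1/4 .
$$

By (K2), $\mathbb P_n(|\xi_n|\le1/(4L))\le1/4$ for almost every $x$. Also $\mathbb P_n(\mathcal T)\ge3/4$. So, with probability at least $1/4$ under $\nu\times\mathbb P_n$, we have $n\in\mathcal T$ and $|\xi_ng_n|\ge1/(64L)$.

Put $W=\sqrt d\,\mathbb E_n\mathbf 1_{\mathcal T}k_n\hat a_n^\top$. Using (6),

$$
\operatorname{tr}(FW)=\mathbb E_\nu\mathbb E_n\mathbf 1_{\mathcal T}\,\xi_ng_n\ge\frac1{256L}-4L\varepsilon\ge c .
$$

Equations (4) and (5) give $\|W\|\le C/\sqrt d$, and hence $\|W\|_F\le C$. By (9), $\operatorname{tr}(FW(I-P))\le C\sqrt{m/d}\le C\tau$. Therefore $\operatorname{tr}(PFW)\ge c$, and

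$$
\sigma:=\|PF\|_F\ge c .
$$

Set $w_n=\sqrt d\,PFk_n$. We claim that

$$
\mathbb P_n(|w_n|\le t\sigma)\le32Lt\qquad(t\ge\chi). \tag{11}
$$

Let $z=F^\top Px$, with $x$ standard Gaussian. Then $\mathbb E|z|^2=\sigma^2$ and $\mathbb E|z|^4\le3\sigma^4$. By the Paley–Zygmund inequality, $|z|\ge\sigma/2$ with probability at least $3/16$.

If $|w_n|\le t\sigma$, then $\sqrt d\,|\langle k_n,z\rangle|\le2t\sigma$ with probability at least $0.95$. Such a token thus has $|\langle k_n,z/|z|\rangle|\le4t/\sqrt d$ with probability at least $1/8$. Averaging (K2) over $z$ proves (11).

By (K1) and (10), $\mathbb E_n|w_n|^2\le4L$. By (5), $\mathbb E_n\mathbf 1_{\mathcal T}|(I-P)\hat a_n|^2\le C\tau^2$. Using Markov's inequality and (11), we can discard at most $\alpha N/2$ further tokens and obtain a set $\mathcal T'\subseteq\mathcal T$ on which

$$
c\le|w_n|\le C,\qquad|(I-P)\hat a_n|\le C\tau\le1/2. \tag{12}
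$$

### A.4 The Metric Fits the Reads

For $n\in\mathcal T'$, write $w_n=t_nP\hat a_n+y_n$ with $y_n\perp P\hat a_n$. By (12), $|t_n|\le C$. Since $Py_n=y_n$, we also have $y_n\perp\hat a_n$. We show that most $y_n$ have length $O(\tau)$.

Let $\mathcal B=\{n\in\mathcal T':|y_n|\ge\tau\}$. For $n\in\mathcal B$, put $\hat y_n=y_n/|y_n|$ and $g_n'=\langle\hat y_n,x\rangle$. Under the Gaussian law, $g_n$ and $g_n'$ are independent. Equation (8) gives

$$
\mathbb E_\nu[\xi_ng_n']=|y_n|. \tag{13}
$$

From (K1), (5) and (10),

$$
\mathbb E_n\mathbf 1_{\mathcal B}\bigl(\langle\hat a_n,u\rangle^2+\langle\hat y_n,u\rangle^2\bigr)\le\frac{C|u|^2}{\tau^4d}\qquad\text{for all }u. \tag{14}
$$

**The test function.** Choose an even function $p\ge0$, supported in $\tau\le|g|\le2\tau$, with Gaussian mean one. Using two tent functions, we can arrange that $p\le C/\tau$ and that $p$ is $C/\tau^2$-Lipschitz. Define

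$$
h(g,g')=p(g)\,(\sin g'-\operatorname{sign}g).
$$

This equals $-g$ times a factor in $[0,2p(g)/\tau]$. Hence (6) gives

$$
\xi_nh(g_n,g_n')\le\frac{C\varepsilon}{\tau}\,p(g_n)\frac{|x|}{\sqrt d}.
$$

The average $\bar p=\mathbb E_n\mathbf 1_{\mathcal B}\,p(g_n)$ is at most $C/\tau$ and has Gaussian mean at most one. By (5), it is $C/(\tau^2\sqrt d)$-Lipschitz. Equations (3) and (7) give $\mathbb E_\nu\bar p\le2$.

Moreover, $\mathbb E_\nu\bigl||x|/\sqrt d-1\bigr|\le C/\sqrt d$. Therefore $\mathbb E_\nu[\bar p\,|x|/\sqrt d]\le2+C/(\tau\sqrt d)\le C$, and

$$
\mathbb E_\nu\mathbb E_n\mathbf 1_{\mathcal B}\,\xi_nh(g_n,g_n')\le C\varepsilon/\tau\le C\tau. \tag{15}
$$

The function $h$ has Gaussian mean zero. Computing its linear part gives

$$
h=e^{-1/2}g'-qg+\tilde h,\qquad q=\mathbb E|g|p(g)\le2\tau, \tag{16}
$$

where $\tilde h$ is orthogonal to all affine functions. We have $\mathbb E\tilde h^2\le\mathbb Eh^2\le C/\tau$, and $\tilde h$ is $C/\tau^2$-Lipschitz.

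**The nonlinear parts cancel across tokens.** Let

$$
R(x)=\sqrt d\,\mathbb E_n\mathbf 1_{\mathcal B}\,\tilde h(g_n,g_n')\,k_n .
$$

Let $\Gamma_{nl}$ be the cross-covariance of $(g_n,g_n')$ and $(g_l,g_l')$. Then $\|\Gamma_{nl}\|\le1$, and (14) gives $\sum_{l\in\mathcal B}\|\Gamma_{nl}\|_F^2\le CN/(\tau^4d)$. Apply (T2), and use (K3) to separate the pairs with $|\langle k_n,k_l\rangle|>\chi$:

$$
\mathbb E|R|^2\le\frac{Cd}{\tau N^2}\sum_{n,l\in\mathcal B}|\langle k_n,k_l\rangle|\,\|\Gamma_{nl}\|^2
\le\frac{Cd}{\tau N}\Bigl(\frac{\chi N}d+\frac{\chi N}{\tau^4d}\Bigr)\le\frac{C\chi}{\tau^5}\le C\tau^2 .
$$

By (4) and (14), $R$ is $C/(\tau^4\sqrt d)$-Lipschitz. Equation (3) gives $\tau^5\ge cd^{-5/14}\ge\sqrt{\log d/d}$. Thus (7) yields

$$
\bigl|\mathbb E_\nu\mathbb E_n\mathbf 1_{\mathcal B}\,\xi_n\tilde h(g_n,g_n')\bigr|=\bigl|\mathbb E_\nu\langle\hat\phi,R\rangle\bigr|\le\mathbb E_\nu|R|\le C\tau. \tag{17}
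$$

**Completing the proof.** By (K1), (5) and Cauchy–Schwarz, $\mathbb E_\nu\mathbb E_n\mathbf 1_{\mathcal B}|\xi_ng_n|\le C$. Insert (16) into (15), and use (13) and (17). The result is

$$
\mathbb E_n\mathbf 1_{\mathcal B}|y_n|\le C\tau .
$$

After discarding at most $\alpha N/4$ more tokens, we have $|y_n|\le C\tau$ on the rest of $\mathcal T'$. Since $|w_n|\ge c$, the lines spanned by $PQa_n$ and $PQGk_n$ meet at an angle whose sine is at most $C\tau$. So there is a scalar $\beta_n$ with

$$
|PQ(a_n-\beta_nGk_n)|\le C\tau .
$$

Take $V=V_0\cap\operatorname{range}P$. Its codimension in $\mathbb R^J$ is at most $\alpha d/2+m\le\alpha d$. Since $\Pi_VPQ=\Pi_V$, inequality (2) follows.

For the last assertion of the theorem, $Q=I$ and $F=G$, so $P$ can be chosen to commute with $G$. Then $PG\succeq0$, and (12) gives

$$
|a_n-\beta_nPGk_n|\le C\tau+|(I-P)a_n|\le C\tau .
$$

Replacing $G$ by $PG$ proves the assertion. ∎

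## B Random Keys

### B.1 Random Keys Are Spread

Let $\chi=C\bigl(\sqrt{d/N}+\sqrt{\log N/d}\bigr)<1$, with $C$ a large absolute constant. Condition (K1) follows from (T4), applied to the rows $\sqrt d\,k_n^\top$ with $t=d$.

For a unit $u$, the density of $\sqrt d\,\langle k_n,u\rangle$ is bounded by an absolute constant. A slab is a difference of two halfspaces, so (T3) gives (K2).

Finally, $\mathbb P(|\langle k_n,k_l\rangle|>\chi)\le2e^{-d\chi^2/2}$ for $l\ne n$. A union bound shows that only $l=n$ is counted in (K3), and $1\le\chi N/d$. All three conditions hold with probability $1-O(1/N)$.

### B.2 Proof of Theorem 4.1

Write $k_n=X_n/|X_n|$, with independent standard Gaussian vectors $X_n$. For large $N/d$, (T3) and a chi-square tail bound give an event of probability at least $1-e^{-d}$ on which:

- $\mathbb E_n|X_n|^2\le2d$;
- for every unit $u$, the distribution function of $\langle u,X_n\rangle$ under $\mathbb P_n$ is within $O(\sqrt{d/N})$ of the standard normal one.

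It suffices to show that, on this event, any $i,j\in J$ admit $g>0$ with $\mathbb E_n|b_{n,i}-gb_{n,j}|\le\delta$. We can then fix $j$ and take $\beta_n=b_{n,j}$.

Suppose that no constants $C,c$ achieve this. Then there is a sequence of counterexamples, each satisfying the two properties above, with $d/N\to0$ and $d(\lambda_++\gamma_J)\to0$. Label the two offending channels $1$ and $3$, and a third channel of $J$ as $2$.

Along a subsequence, $(X_{n,i},b_{n,i})_{i\le3}$ converges in law under $\mathbb P_n$ to some $(Z_i,B_i)_{i\le3}$. Here $B_i\in[1/L,2]$, and the $Z_i$ are independent standard Gaussians by the Cramér–Wold theorem. Put $Y_i=B_iZ_i$. We obtain a contradiction by showing that $B_1/B_3$ is almost surely constant.

**Thresholds.** Fix $i\ne j$ and $s>0$. Apply Lemma 3.1 at $z=e_i-se_j$, choosing $r$ so that $d(r-1)\to0$. After multiplying by $|X_n|^2$, we obtain a unit vector $u$ with

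$$
\langle u,X_n\rangle\,(b_{n,i}X_{n,i}-s\,b_{n,j}X_{n,j})\ge-o(1)\,|X_n|^2/d .
$$

Along a further subsequence, $\langle u,X_n\rangle$ converges jointly with the other variables to some $\xi$. This variable is standard Gaussian, is jointly Gaussian with $(Z_1,Z_2,Z_3)$, and satisfies $\xi(Y_i-sY_j)\ge0$ almost surely.

In particular, $\xi\ge0$ on $\{Z_i>0>Z_j\}$. So $\xi$ has no Gaussian component independent of $(Z_i,Z_j)$, and $\xi=pZ_i-qZ_j$ with $p,q\ge0$.

When $Z_i,Z_j>0$, the quantity $Y_i-sY_j$ is positive if $Z_i/Z_j>2Ls$ and negative if $Z_i/Z_j<s/(2L)$. Hence $p>0$, and $\theta_{ij}(s)=q/p$ lies in $[s/(2L),2Ls]$. We have shown that

$$
\bigl(Z_i-\theta_{ij}(s)Z_j\bigr)(Y_i-sY_j)\ge0\quad\text{almost surely}. \tag{18}
$$

This statement concerns only the law of $(Z,B)$, so it holds for every $i\ne j$ and $s>0$.

**The thresholds are linear.** We claim that

$$
\theta_{13}(\rho)\le\theta_{12}(s)\,\theta_{23}(t)\le\theta_{13}(\rho')\qquad\text{whenever }0<\rho<st<\rho'. \tag{19}
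$$

Suppose the first inequality fails. With positive probability, all $Z_i$ are then positive and

$$
Z_1/Z_2>\theta_{12}(s),\qquad Z_2/Z_3>\theta_{23}(t),\qquad Z_1/Z_3<\theta_{13}(\rho).
$$

By (18), this gives $st\le Y_1/Y_3\le\rho$, a contradiction. The second inequality follows by reversing these comparisons.

By (19), the three threshold functions are nondecreasing, and their left limits satisfy $\theta_{13}(st-)=\theta_{12}(s-)\theta_{23}(t-)$. Therefore the function

$$
s\mapsto\frac{\theta_{13}(s-)}{s\,\theta_{13}(1-)}
$$

is multiplicative on $(0,\infty)$. It is also positive and bounded, so it equals one. By monotonicity, $\theta_{13}(s)=s/g$ for a constant $g>0$. Applying (18) for all positive rational $s$ gives $B_1/B_3=g$ on $\{Z_1Z_3>0\}$.

**Signs.** The argument also applies after permuting the three channels or reversing the signs of coordinates. Thus $B_i/B_j$ equals a constant $g_{ij}^+$ on $\{Z_iZ_j>0\}$ and a constant $g_{ij}^-$ on $\{Z_iZ_j<0\}$. Every orthant has positive probability, so $g_{12}^\sigma g_{23}^{\sigma'}=g_{13}^{\sigma\sigma'}$ for all signs $\sigma,\sigma'$. Consequently,

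$$
(g_{13}^+)^2=g_{12}^+g_{23}^+g_{12}^-g_{23}^-=(g_{13}^-)^2 .
$$

Hence $B_1/B_3$ is almost surely constant. ∎

## C Proof of Theorem 4.2

All constants in this appendix are absolute. Write $a_n=(k_n+\delta\omega_n)/2$, where $\omega_n=s_n\odot k_n$ is also uniform on the sphere.

### C.1 Lower Bound

By Appendix B.1, the keys are spread and the $\omega_n$ satisfy (K1), with probability $1-O(1/N)$. The reads then satisfy (K1), and $\langle a_n,k_n\rangle\ge1/4$. Apply Theorem 3.2 with $\alpha=1/10$ and $V=\mathbb R^d$. For nine tenths of the tokens,

$$
|a_n-\beta_nGk_n|\le\eta:=C\bigl(\sqrt{d\lambda_+}+\chi^{1/7}\bigr).
$$

We show that $\eta>\delta/(100L)$ with high probability. Condition on the keys, and consider the $Nd$ polynomials

$$
p_{n,i}(\beta,G)=k_{n,i}\bigl(\beta_n(Gk_n)_i-k_{n,i}/2\bigr).
$$

They have degree at most two in $N+d^2$ variables. Since $1/d+d/N$ is small, (T5) bounds their number of sign vectors by $e^{Nd/16}$. By Hoeffding's inequality, a fixed sign vector agrees with $(s_{n,i})$ in at least three quarters of its entries with probability at most $e^{-Nd/8}$. So, with probability at least $1-e^{-Nd/16}$, no choice of $(\beta,G)$ achieves such agreement.

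Suppose that $\eta\le\delta/(100L)$. A disagreement at $(n,i)$ implies

$$
|(a_n-\beta_nGk_n)_i|\ge\delta|k_{n,i}|/2 .
$$

By (K2), at most one tenth of all pairs have $|k_{n,i}|\le1/(10L\sqrt d)$. Among the other pairs, a token with error at most $\eta$ has at most $400L^2d\,\eta^2/\delta^2\le0.04d$ disagreements. The overall fraction of disagreements is thus at most $0.1+0.1+0.04<1/4$, a contradiction.

Hence $\eta>\delta/(100L)$. The hypothesis on $d$ and $N$ makes $C\chi^{1/7}\le\delta/(200L)$. It follows that $\lambda\ge c\delta^2/d$.

### C.2 Upper Bound

Let $K$, $\Omega$ and $A$ have columns $k_n$, $\omega_n$ and $a_n$. Before normalization of its Gaussian columns, the matrix $[K,\Omega]$ has independent, centered, isotropic, sub-Gaussian rows.

Apply (T4) to the columns indexed by a token set $\mathcal S$, with $t=3|\mathcal S|\log N$, and take a union bound. The case $|\mathcal S|=1$ controls the normalization. With probability $1-O(1/N)$,

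$$
\bigl\|[K_{\mathcal S},\Omega_{\mathcal S}]^\top[K_{\mathcal S},\Omega_{\mathcal S}]-I\bigr\|\le C\sqrt{|\mathcal S|\log N/d}\qquad\text{whenever }|\mathcal S|\le d/\log N. \tag{20}
$$

The same bound holds for the corresponding principal submatrices of $H=A^\top K-I/2$.

Fix a sequence $w$ of length $T=\lfloor c'd/\log^3N\rfloor$, where $c'$ is a small constant. Let $\mathcal S$ be its set of tokens, and restrict $K,\Omega,A,H$ to $\mathcal S$. By (20), $\|H\|\le0.01$, and the singular values of $K$ and $\Omega$ lie in $[0.99,1.01]$.

Starting from $z_0$, the trajectory has the form $z_t=z_0-Ky(t)$ with $y(0)=0$. Put $r=A^\top z_0$. Token $n$ changes only coordinate $n$ of $y$, by

$$
y_n\ \mapsto\ y_n/2+r_n-(Hy)_n .
$$

If token $n$ has occurred $m_n(t)$ times by step $t$, then

$$
y_n(t)=2\bigl(1-2^{-m_n(t)}\bigr)r_n+e_n(t),\qquad|e_n(t)|\le2\mu_n, \tag{21}
$$

where $\mu_n=\max_{t\le T}|(Hy(t))_n|$.

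**A maximal inequality.** Let $R=\max_{t\le T}|y(t)|$. For each $n$, choose a time $t_n$ attaining $\mu_n$. Split $(0,t_n]$ into dyadic intervals of distinct lengths.

Fix one length. For each dyadic interval $\mathcal I\subseteq(0,T]$ of that length, let $\mathcal S_{\mathcal I}$ be the set of tokens whose splitting uses $\mathcal I$. These sets are disjoint. The increment $y_{\mathcal I}$ of $y$ over $\mathcal I$ has at most $|\mathcal I|$ nonzero entries and norm at most $2R$. By (20),

$$
\sum_{\mathcal I}\bigl|(Hy_{\mathcal I})_{\mathcal S_{\mathcal I}}\bigr|^2\le\frac{C\log N}d\sum_{\mathcal I}\bigl(|\mathcal S_{\mathcal I}|+|\mathcal I|\bigr)R^2\le\frac{CT\log N}d\,R^2 .
$$

There are $O(\log N)$ lengths. The triangle inequality gives

$$
|\mu|\le C\sqrt{T\log^3N/d}\;R\le0.01R .
$$

Substituting into (21) yields $R\le2.05|r|$ and $|e(T)|\le0.05|r|$.

**The gain of one block.** First let $z_0=Kv$. Then $r=v/2+Hv$. Every $m_n(T)$ is at least one, so (21) gives $|v-y(T)|\le0.55|v|$. Hence $|\Phi_wz_0|\le0.6|z_0|$.

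Next let $z_0$ be orthogonal to the columns of $K$. Then $r=\delta\,\Omega^\top z_0/2$, so $|\Phi_wz_0-z_0|\le1.01R\le1.1\delta|z_0|$. This difference lies in the column span of $K$.

Decompose a general $z$ as $z_\parallel+z_\perp$ relative to that span. The two estimates give

$$
|\Phi_wz|^2\le|z_\perp|^2+\bigl(0.6|z_\parallel|+1.1\delta|z_\perp|\bigr)^2\le(1+3\delta^2)|z|^2 .
$$

This holds for every sequence of length $T$. By submultiplicativity,

$$
\lambda\le\frac{3\delta^2}{2T}\le C\,\frac{\delta^2\log^3N}{d}.\qquad∎
$$
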